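# A Tight Logarithmic Competitive Ratio for Scheduled Ride Requests from a Single Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that takes ride bookings must accept or decline each one immediately and commit a vehicle to it. For adversarial bookings valued by their travel time, Huang, Fang, Bei and Fang showed that deterministic algorithms lose a factor linear in the longest travel time $\mu$. We determine the loss when bookings are random. Suppose that riders book independently, from unknown and possibly different distributions and in an arbitrary order, and that one earlier draw is available for each rider. We give a polynomial-time algorithm that is $O(\log(N\mu))$-competitive against the best schedule in hindsight. It applies to rides with fixed pick-up times and arbitrary values, on every network of $N$ locations and for every fleet of single-capacity vehicles with individual shifts. We prove a matching lower bound for one vehicle on a line, even with known distributions. The upper bound also holds without any data when a known number of bookings arrive in random order, and there it is tight up to a $\log\log(N\mu)$ factor. The main tool is a substitution lemma, which shows how rides in a schedule built from the sample can be replaced by fresh ones.

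## 1 INTRODUCTION

Ride-hailing platforms let riders book a trip hours or days ahead. An accepted booking fixes where one vehicle must be at one time. It therefore rules out later bookings that overlap with it, and also those that are too far away. The platform has to make this trade before it knows what else will be requested.

Huang et al. [11] formalized this decision as Stage 1 of a two-stage dispatch model, whose Stage 2 handles on-demand requests. When the value of a ride is its travel time, which lies between $1$ and $\mu$, they showed that no deterministic algorithm for Stage 1 has competitive ratio below $4\mu-1$. Their experiments draw bookings at random and find ratios near $1.4$. This raises the question of what can be guaranteed for random bookings on an arbitrary network, and how much the platform must know about their distribution.

The obvious use of data is to optimize a schedule for past bookings and reserve room along it. Such a schedule overfits. It is selected from exponentially many routes because those particular rides happened to appear, and they may never appear again.

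In this paper we show that one sample is nevertheless enough to obtain the optimal competitive ratio, up to a constant factor.

- **Upper bound.** For fixed pick-up times, we give a polynomial-time $O(\log(N\mu))$-competitive algorithm. The ratio does not depend on the fleet size, the horizon or the range of values. It holds for independent riders with one sample each, for Poisson bookings with one earlier day of data, and for a known number of bookings in random order (Theorem 2 and Corollary 1).
- **Lower bound.** For independent riders in a fixed order, $\Omega(\log(N\mu))$ is unavoidable even with full knowledge of the distributions. One vehicle on a line, with values equal to travel times, suffices (Theorem 3).
- **Flexible bookings.** A rider may offer several alternative trips, such as all pick-up times in a window. Over a horizon of $T$ steps, any $\alpha$-approximation for the offline problem then gives ratio $O(\alpha\log(NT))$ (Theorem 1).

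Our algorithm builds a schedule for the sample and widens its rides into *slots*. The slot of a ride of value $w$ is obtained by clearing a stretch of its route worth about $w\log(NT)$ on each side. We prove that, unless one ride per vehicle is already a good solution, slots carrying a constant fraction of the value can be filled by distinct fresh requests. Treating one scale of values at a time would lose a second logarithm. We avoid this by describing each route through checkpoints at all scales together. The cost of a checkpoint is the logarithm of a ratio of two space-time volumes, and these costs telescope across scales.

## 2 RELATED WORK

Adversarial bookings have been studied in [11] and in the literature on online car-sharing [16]. With random inputs, the closest work concerns intervals, which correspond to rides with no travel between them. Im and Wang [12] studied interval scheduling in random order. For known distributions and intervals of length at most $\ell$, Chawla, Miller and Teng [5] obtained ratio $O(\log\ell/\log\log\ell)$, matching a lower bound of [12]. They cut time into bundles and sell each bundle once, and our slots follow this idea. Theorem 3 shows that travel makes the problem strictly harder. Göbel et al. [9] gave sample-based algorithms for conflict graphs of bounded inductive independence number. That parameter is unbounded for rides, even on a line.

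For one vehicle, the feasible sets of rides form a downward-closed family. Rubinstein [17] proved ratio $O(\log m\log r)$ for any such family with $m$ elements and feasible sets of size at most $r$. In that generality a loss of nearly $\log^2m$ is necessary [18]; see also [19]. For rides we obtain $O(\log m)$, in polynomial time and from one sample. We know of no earlier polylogarithmic ratio for a fleet with irrevocable assignments on a general network.

Other work changes the benchmark or the timing. Hu and Wu [10] approximate the optimal *online* policy for interval bookings within a constant factor. Cristi and Oren [6] study path selection when values are revealed only on reaching a node, as on-demand requests are.

Several of our tools are borrowed. The sample model and its reductions come from [3, 9, 14], and our one-ride-per-vehicle subroutine is due to Korula and Pál [15]. Combining chaining with a change of measure is known in learning theory [1, 2], and telescoping volume ratios is familiar from metric embeddings [7]. The lower bound uses the recursive diamond graph of Imase and Waxman [13]. It presents small values first, in the spirit of [18].

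## 3 MODEL

We follow Stage 1 of [11]. There are time steps $[T]$ and locations $[N]$, with $N\ge2$. Travel times $\delta$ are integers satisfying the triangle inequality, with $\delta(l,l)=0$ and $1\le\delta(l,l')\le\mu$ for $l\ne l'$. A *point* is a time-location pair. Points are partially ordered by reachability:
$$(t,l)\preceq(t',l')\iff\delta(l,l')\le t'-t .$$
Each vehicle $c\in\mathcal D$ carries one rider at a time. It has a *shift* $(a_c,b_c)$, where $a_c\preceq b_c$ are the points at which it starts and ends work.

A *trip* $e=(o_e,d_e,t_e,v_e)$ has $o_e\ne d_e$ and value $v_e>0$. It starts at the point $s_e=(t_e,o_e)$ and finishes at $f_e=(t_e+\delta(o_e,d_e),d_e)$. It *fits* in a pair of points $(x,y)$ if $x\preceq s_e$ and $f_e\preceq y$.

A *request* is a finite, possibly empty, set of alternative trips, of which at most one may be served. It is *rigid* if it has at most one trip. The requests of [11] are rigid.

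A *schedule* gives each vehicle $c$ a *route* $e_1,\dots,e_m$ of trips that fit in its shift and satisfy $f_{e_i}\preceq s_{e_{i+1}}$. All trips in a schedule must come from distinct requests. Let $\mathsf{OPT}(\mathcal R)$ be the largest value of a schedule for a finite collection $\mathcal R$ of requests. When a request arrives, an online algorithm either rejects it or irrevocably chooses one of its trips and a vehicle.

We analyze our algorithm in the following setting and derive the other arrival models from it.

**Sample model.** An adversary fixes $\mathcal R$. Each request enters a sample $S$ independently with probability $1/2$. The algorithm sees $S$ but cannot serve it. The remaining requests are *live*. They arrive in an arbitrary order, which may depend on $S$ and on the algorithm's random choices. The algorithm is $\Gamma$-competitive if $\mathbb E[\mathsf{ALG}]\ge\mathsf{OPT}(\mathcal R)/\Gamma$ for every $\mathcal R$.

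Let $X$ be the set of endpoints of all shifts and all trips of $\mathcal R$. The algorithm is given an integer $n\ge\max(|X|,2)$. The choice $n=NT$ is always valid.

## 4 SOLUTION APPROACHES

We first define slots and state the substitution lemma. We then build the Stage 1 algorithm on it and show that its ratio cannot be improved.

### 4.1 SLOTS AND SUBSTITUTES

Let $P$ be a schedule for the sample $S$, computed by any deterministic rule. The *weight* $w_e$ of a trip is its value rounded down to an integer power of two, and $w(\cdot)$ denotes total weight. Let $\Lambda$ be the smallest power of two that is at least $1024\ln n$.

We measure progress along a route by the weight collected so far. Let $e_1,\dots,e_m$ be the route of vehicle $c$ in $P$, and let $W_c$ be its weight. Put $u_{e_i}=w_{e_1}+\dots+w_{e_i}$ and define
$$
\gamma_c(u)=\begin{cases}a_c& u<0,\\ s_{e_i}& u_{e_i}-w_{e_i}\le u<u_{e_i},\\ b_c& u\ge W_c.\end{cases}
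$$
The map $\gamma_c:\mathbb R\to X$ is monotone. For every trip $e$ on the route,
$$e\text{ fits in }(\gamma_c(u),\gamma_c(u'))\quad\text{whenever } u<u_e\le u'. \tag{1}$$

Call $e$ *regular* if $W_c/(2n)<w_e\le W_c/\Lambda$. The *window* and the *slot* of a regular trip are
$$I_e=[u_e-\Lambda w_e,\;u_e+\Lambda w_e],\qquad \sigma_e=\big(\gamma_c(u_e-\Lambda w_e),\;\gamma_c(u_e+\Lambda w_e)\big).$$
A request is a *substitute* for $e$ if it has a trip of value at least $w_e$ that fits in $\sigma_e$.

Let $M$ be the largest value of a schedule for $S$ with at most one trip per vehicle.

**Lemma 1 (Substitution).** *There is a set $K$ of regular trips, determined by $\mathcal R$ and $S$, that can be matched to distinct live substitutes and satisfies*
$$\mathbb E[w(K)]\ \ge\ \frac1{16}\,\mathbb E[w(P)]-\frac\Lambda2\,\mathbb E[M].$$

The proof is in Appendix A. The lemma holds however $P$ is chosen, so $P$ may be fully optimized for the sample.

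### 4.2 SOLVING STAGE 1

Slots on the same route can overlap, so the algorithm opens only some of them. A *rival* of a regular trip $e$ is another regular trip $e'$ on the same route with $w_{e'}\ge w_e$ and $I_{e'}\cap I_e\ne\emptyset$.

> **Algorithm 1: SlotFit**
> 1. Compute $P$ and the slots of its regular trips.
> 2. Activate each regular trip independently with probability $\theta=1/(160\Lambda)$.
> 3. Open the slot of every active trip that has no active rival.
> 4. When a live request arrives, consider the open, unfilled slots $\sigma_e$ such that the request is a substitute for $e$. If there is none, reject it. Otherwise fill the slot with the largest $w_e$, assigning to that slot's vehicle a trip of value at least $w_e$ that fits in it.

**Lemma 2.** *SlotFit produces a feasible schedule, of expected value at least*
$$\frac{\mathbb E[w(P)]}{10240\,\Lambda}-\frac{\mathbb E[M]}{640}.$$

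*Proof.* Two open slots on one route have disjoint windows, since otherwise one trip would be a rival of the other. By monotonicity of $\gamma_c$, one slot ends at a point from which the start of the other is reachable. All slots lie within the shift. Hence any choice of at most one trip per open slot is feasible.

Fix $S$. If $e'$ is a rival of $e$, then the interval $(u_e-w_e,u_e]$ lies in
$$[\,u_{e'}-(2\Lambda+1)w_{e'},\ u_{e'}+2\Lambda w_{e'}\,].$$
The intervals $(u_e-w_e,u_e]$ of a route are disjoint. So the trips that have $e'$ as a rival weigh at most $5\Lambda w_{e'}$ in total, and
$$\sum_e w_e\cdot\#\{\text{rivals of }e\}\le5\Lambda\,w(P).$$
The slot of $e$ opens with probability at least $\theta-\theta^2\,\#\{\text{rivals of }e\}$. The set $K'\subseteq K$ of trips with open slots therefore satisfies
$$\mathbb E[w(K')\mid S]\ge\theta\big(w(K)-w(P)/32\big).$$

For each $e\in K'$, either its slot is filled, or its matched substitute fills a slot of weight at least $w_e$. Charge $w_e$ to that filled slot. The substitutes are distinct, so each filled slot is charged at most twice. Thus SlotFit earns at least $w(K')/2$ in every arrival order. Taking expectations and applying Lemma 1 gives the bound. ∎

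The term $M$ is recovered by a bipartite matching algorithm. Join request $r$ to vehicle $c$ if some trip of $r$ fits in the shift of $c$, and give this edge the largest value of such a trip. Order edges by decreasing value, breaking ties by independent random tags.

> **Algorithm 2: OneRide** (Korula and Pál [15])
> 1. Compute the greedy matching between $S$ and $\mathcal D$ in this order.
> 2. Call an edge $(r,c)$ *eligible* if $c$ is unmatched or $(r,c)$ precedes the edge that matches $c$.
> 3. Each live request applies to the vehicle on its first eligible edge, if there is one. Accept the corresponding trip if that vehicle has no trip yet.

**Lemma 3 ([15]).** *OneRide earns at least $\mathbb E[M]/8$ in expectation.*

Appendix B gives the short proof. Our final algorithm, **SampleFit**, tosses a fair coin and runs either SlotFit or OneRide.

**Theorem 1.** *Suppose that $P$ is computed by an $\alpha$-approximation algorithm for the offline problem. Then SampleFit is $O(\alpha\log n)$-competitive in the sample model. Apart from computing $P$, it runs in polynomial time.*

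*Proof.* Deleting trips from a schedule leaves a schedule, so $\mathbb E[\mathsf{OPT}(S)]\ge\mathsf{OPT}(\mathcal R)/2$. Rounding loses at most another factor of two, so $\mathbb E[w(P)]\ge\mathsf{OPT}(\mathcal R)/(4\alpha)$. By Lemmas 2 and 3,
$$\mathbb E[\mathsf{ALG}]\ge\frac12\left(\frac{\mathbb E[w(P)]}{10240\Lambda}-\frac{\mathbb E[M]}{640}+\frac{\mathbb E[M]}8\right)\ge\frac{\mathsf{OPT}(\mathcal R)}{81920\,\alpha\Lambda}.$$
The remaining steps of the algorithm only sort numbers and test reachability. ∎

For rigid requests, a greedy rule gives $\alpha=2$. If there are at most $m$ requests and $m$ is known, one may take $n=2m+2|\mathcal D|$. The dependence on the horizon can also be removed, because trips that start more than $2\mu$ steps apart never conflict.

**Theorem 2.** *For rigid requests, there is a polynomial-time $O(\log(N\mu))$-competitive algorithm in the sample model.*

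The proof is in Appendix C.

**Corollary 1.** *The guarantees of Theorem 1 (with $n=NT$) and Theorem 2 hold against the expected offline optimum in each of the following settings.*

1. ***Independent riders.*** *Each rider's request is drawn independently from that rider's own unknown distribution. The algorithm has one independent earlier draw per rider and sees which rider is booking. The order is arbitrary.*
2. ***Poisson bookings.*** *Today's requests and those of one observed earlier day are independent Poisson processes with the same unknown finite intensity. The order is arbitrary.*
3. ***Random order.*** *An arbitrary collection of requests, of known size, arrives in uniformly random order. This includes a known number of i.i.d. requests from an unknown distribution.*

*Proof.* For (1), use the reduction of [3]. Toss a fair coin for each rider. On heads, put the earlier draw in $S$ and reject today's request. On tails, discard the earlier draw and treat today's request as live. The retained requests are distributed as today's requests and are independent of the coins.

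For (2), let $\mathcal R$ be the union of the two days. Given $\mathcal R$, each request belongs to the earlier day independently with probability $1/2$. Moreover, $\mathsf{OPT}(\mathcal R)$ is at least today's optimum.

For (3), reject the first $\mathrm{Bin}(|\mathcal R|,1/2)$ requests and use them as $S$. ∎

### 4.3 LOWER BOUNDS

**Theorem 3.** *Consider one vehicle on a line of $N$ locations with unit spacing, so that $\mu=N-1$. Let requests be rigid and let values equal travel times.*

1. *For every $L\ge1$ there is an instance with independent riders and $N=T=2\cdot8^L+1$ on which every randomized online algorithm has ratio at least $L/12=\Omega(\log(N\mu))$. This holds even if the distributions and the arrival order are known.*
2. *For infinitely many $N$, every randomized algorithm in the random-order model has ratio $\Omega(\log(N\mu)/\log\log(N\mu))$.*

The proof is in Appendix D. Part 2 places an example of Babaioff, Immorlica and Kleinberg [4] on the line. By the reduction in Corollary 1, part 1 also applies to the sample model. Theorem 2 is therefore tight, and full knowledge of the distributions improves the worst-case ratio by only a constant factor over one sample.

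### 4.4 ADDING STAGE 2

Suppose that on-demand requests are independent of the bookings. Suppose also that some policy is a $\beta$-approximation to the optimal online policy for on-demand requests alone. For one vehicle, the DPDA algorithm of [11] has $\beta=1$.

Consider a benchmark that sees all bookings in advance and dispatches on-demand requests optimally online. Its booking value is at most the offline optimum. Its on-demand value is at most that of the optimal policy without bookings, because booked trips can be driven empty. For rigid requests in any setting of Corollary 1, a fair coin between our Stage 1 algorithm and the on-demand policy is therefore $O(\log(N\mu)+\beta)$-competitive against this benchmark.

## 5 CONCLUSION AND FUTURE WORK

For independent riders with fixed pick-up times, the worst-case cost of answering bookings immediately is $\Theta(\log(N\mu))$, and one sample suffices to attain it. The proof of Theorem 1 uses only the partial order on points, so it also covers time-dependent travel times.

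Three questions remain. In random order, our bounds differ by a $\log\log(N\mu)$ factor. For flexible requests, the polynomial-time guarantee depends on the offline approximation factor. Finally, our constants are large and we have run no experiments, so the slot width that works best in practice is unknown.

## A Proof of Lemma 1

For $x,y\in X$, define the *diamond* $\Diamond(x,y)=\{z\in X:x\preceq z\preceq y\}$. It is nonempty whenever $x\preceq y$.

**Step 1: the weight of the regular trips.** Let $A$ be the set of regular trips. A route has at most $n$ trips, so its trips with $w_e\le W_c/(2n)$ weigh at most $W_c/2$ in total.

From each route that has a trip with $w_e>W_c/\Lambda$, pick one such trip. The picked trips form a schedule with at most one trip per vehicle, so these routes weigh at most $\Lambda M$ in total. Hence
$$w(A)\ge w(P)/2-\Lambda M. \tag{2}$$

**Step 2: one weight at a time.** Let $\mathcal W$ be the finite set of weights of those trips of $\mathcal R$ that fit in some shift. We may assume it is nonempty. Fix $w\in\mathcal W$.

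Let $A_w$ be the set of regular trips of weight $w$, and let $\nu_w$ be the size of a maximum matching from $A_w$ to live substitutes. By the deficiency form of Hall's theorem, there is a set $U\subseteq A_w$ with
$$\nu_w=|A_w|-|U|+|\mathrm{Sub}(U)|, \tag{3}$$
where $\mathrm{Sub}(U)$ is the set of live substitutes of trips in $U$. Fix one such $U$ for each $S$.

We will enclose $U$ in a region that is cheap to describe, and show that such a region cannot contain many more sampled requests than live ones.

**Step 3: descriptions of regions.** A *record* consists of:

- two points $a,b\in X$ and a depth $J\in[n]$;
- checkpoints $z_{j,i}\in X$ for $1\le j\le J$ and $1\le i\le2^j$;
- a set of marked indices in $[2^J]$.

Put $z_{j,0}=a$ and $z_{j,2^j+1}=b$ for $0\le j\le J$. The *frames* of the record are
$$F_{j,i}=(z_{j,i-1},z_{j,i+1})\qquad(0\le j\le J,\ 1\le i\le2^j).$$
In particular, $F_{0,1}=(a,b)$. The *marked frames* are the $F_{J,i}$ with $i$ marked.

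For a finite list $G$ of records, let $\mathcal R(G)$ be the set of requests in $\mathcal R$ that have a trip of value at least $w$ fitting in some marked frame. Define
$$g(G,S)=\tfrac13\big(|\mathcal R(G)\cap S|-2\,|\mathcal R(G)\setminus S|\big).$$
For each fixed $G$,
$$\mathbb E_S\,e^{g(G,S)}=\left(\frac{e^{1/3}+e^{-2/3}}2\right)^{|\mathcal R(G)|}\le1. \tag{4}$$

We now define a reference measure $\pi$ on lists that does not depend on $S$. Choose the length $m\ge0$ with probability $2^{-m-1}$, and generate each record independently as follows.

1. Choose $a$ and $b$ uniformly from $X$, and $J$ uniformly from $[n]$.
2. For $j=1,\dots,J$, choose each $z_{j,i}$ uniformly from $\Diamond(F_{j-1,\lceil i/2\rceil})$. Abort if this set is empty.
3. Mark a uniformly random subset of $[2^J]$.

Let $\pi(G)$ be the probability of producing $G$. Then $\sum_G\pi(G)\le1$.

**Step 4: a random description of $U$.** Given $S$, we generate a list with one record for each vehicle that has a trip in $U$, in a fixed order of the vehicles.

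Consider such a vehicle $c$ and write $\gamma=\gamma_c$. Let $H$ be the power of two with $W_c\le H<2W_c$, and put $\ell_j=H2^{-j}$ for $j\in\mathbb Z$. Set $a=a_c$ and $b=b_c$, and define $J$ by
$$\ell_J=\Lambda w/2. \tag{5}$$
Since $H$, $\Lambda$ and $w$ are powers of two, $J$ is an integer. Regularity gives $2\le2^J<8n/\Lambda$, so $1\le J\le\log_2n$.

Choose the checkpoints independently, with $z_{j,i}$ uniform in $\Diamond\big(\gamma((i-1)\ell_j),\gamma(i\ell_j)\big)$. Mark $i$ if some trip $e\in U$ on this route has $u_e\in((i-1)\ell_J,\,i\ell_J]$. Let $\rho_S$ be the law of the resulting list $G$.

Recall that $\gamma=a$ on $(-\infty,0)$ and $\gamma=b$ on $[H,\infty)$. Every frame, including the first and last at each depth, therefore satisfies
$$\gamma((i-2)\ell_j)\preceq z_{j,i-1}\preceq\gamma((i-1)\ell_j),\qquad \gamma(i\ell_j)\preceq z_{j,i+1}\preceq\gamma((i+1)\ell_j). \tag{6}$$
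In particular, the diamond from which $z_{j,i}$ is drawn lies inside $\Diamond(F_{j-1,\lceil i/2\rceil})$. So $\pi(G)>0$ whenever $\rho_S(G)>0$.

Suppose $e\in U$ marks the index $i$. By (1) and (6), $e$ fits in $F_{J,i}$. By (5), the interval $[(i-2)\ell_J,(i+1)\ell_J]$ lies in the window $I_e$. Hence, by (6), every trip that fits in $F_{J,i}$ also fits in $\sigma_e$.

The trips of $U$ come from distinct sampled requests and have value at least $w$. It follows that
$$|\mathcal R(G)\cap S|\ge|U|,\qquad \mathcal R(G)\setminus S\subseteq\mathrm{Sub}(U).$$
Together with (3), this gives
$$2\nu_w\ \ge\ |A_w|-|U|+2|\mathrm{Sub}(U)|\ \ge\ |A_w|-3g(G,S). \tag{7}$$

By (4),
$$\mathbb E_S\,\mathbb E_{G\sim\rho_S}\left[e^{g(G,S)}\frac{\pi(G)}{\rho_S(G)}\right]\le\sum_G\pi(G)\,\mathbb E_S\,e^{g(G,S)}\le1 .$$
Write $C_w=\ln(\rho_S(G)/\pi(G))$ for the cost of the description. Jensen's inequality gives $\mathbb E[g]\le\mathbb E[C_w]$. So (7) yields
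$$\mathbb E[\nu_w]\ge\tfrac12\,\mathbb E|A_w|-\tfrac32\,\mathbb E[C_w]. \tag{8}$$

**Step 5: the costs telescope.** Fix $S$ and a vehicle $c$ with a nonempty route. For $r>0$ let
$$h(u,r)=\ln\big|\Diamond(\gamma(u-r),\gamma(u+r))\big| .$$
This quantity lies in $[0,\ln n]$ and is nondecreasing in $r$.

The checkpoint $z_{j,i}$ contributes to $C_w$ the term
$$\ln\big|\Diamond(F_{j-1,\lceil i/2\rceil})\big|-\ln\big|\Diamond(\gamma((i-1)\ell_j),\gamma(i\ell_j))\big|. \tag{9}$$
By (6), the first diamond lies in $\Diamond(\gamma((i-4)\ell_j),\gamma((i+3)\ell_j))$. So for every $u$ in the middle half of $[(i-1)\ell_j,i\ell_j]$, the term (9) is at most
$$h(u,4\ell_j)-h(u,\ell_j/4)=h(u,\ell_{j-2})-h(u,\ell_{j+2}).$$
Average over these $u$ and sum over $i$. The integrand is nonnegative, so the checkpoints at depth $j$ contribute at most
$$B_j=\frac2{\ell_j}\int_0^H\big(h(u,\ell_{j-2})-h(u,\ell_{j+2})\big)\,du .$$
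The number $B_j$ does not depend on $w$. For each $u$, the sum of the integrands over $j\ge1$ telescopes to at most $4\ln n$. Hence
$$\sum_{j\ge1}\ell_jB_j\le8H\ln n. \tag{10}$$

Each record also costs $\ln2$ for lengthening the list, at most $3\ln n$ for $(a,b,J)$, and $2^J\ln2$ for its marks. A record of depth $J$ therefore costs at most
$$\kappa_J=4\ln n+2^J\ln2+\sum_{j=1}^JB_j .$$
The cost $C_w$ is $\ln 2$ plus the sum of the costs of its records.

For a fixed vehicle, distinct weights give distinct depths, and $w=2\ell_J/\Lambda$ by (5). We have $\sum_{J\ge1}\ell_J=H$, $\ell_J2^J=H$ and $\sum_{J\ge j}\ell_J=2\ell_j$. Using (10), the vehicle's total contribution to $\sum_w wC_w$ is at most
$$\frac2\Lambda\sum_{1\le J\le\log_2n}\ell_J\kappa_J\ \le\ \frac2\Lambda\,(4+1+16)\,H\ln n\ \le\ \frac{84\ln n}{\Lambda}\,W_c .$$
Let $w^*=\max\mathcal W$. The elements of $\mathcal W$ are distinct powers of two, so they sum to at most $2w^*$. Therefore
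$$\sum_{w\in\mathcal W}wC_w\le2w^*\ln2+\frac{84\ln n}\Lambda\,w(P). \tag{11}$$

**Step 6: combining the weights.** Some request has a trip of weight $w^*$ that fits in a shift. That request is sampled with probability $1/2$, so $w^*\le2\,\mathbb E[M]$.

Multiply (8) by $w$, sum over $\mathcal W$, and apply (2) and (11). Since $\Lambda\ge1024\ln n$,
$$\mathbb E\sum_w w\nu_w\ \ge\ \Big(\frac14-\frac{126\ln n}\Lambda\Big)\mathbb E[w(P)]-\Big(\frac\Lambda2+6\ln2\Big)\mathbb E[M]\ \ge\ \frac18\,\mathbb E[w(P)]-\Lambda\,\mathbb E[M].$$

Take a maximum matching for each weight. A live request may occur in several of these matchings, with at most one partner of each weight. Let it keep only its heaviest partner. Since the weights are distinct powers of two, this keeps at least half of the total weight. The remaining trips form the required set $K$. ∎

## B Proof of Lemma 3

Fix the tags and scan all edges between $\mathcal R$ and $\mathcal D$ in order, with membership in $S$ initially hidden. An edge $(r,c)$ is *used* if $r$ has not been revealed and $c$ has not been closed. In that case, reveal whether $r\in S$, and close $c$ if it is. Each revelation is a fresh fair coin.

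The used edges of sampled requests form the greedy matching, which has value at least $M/2$. The used edges of live requests are exactly their applications.

Let $Y_c$ be the value of the first used edge at $c$, or $0$ if there is none. It is at least the value of the greedy edge at $c$, so $\sum_cY_c\ge M/2$.

Condition on the scan up to the first used edge at $c$, just before its coin is revealed. With probability at least $1/4$, its request is live and the next used edge at $c$, if any, belongs to a sampled request. In that event $c$ receives exactly one application and earns $Y_c$ in every arrival order. The expected value of OneRide is therefore at least $\frac14\sum_c\mathbb E[Y_c]\ge\mathbb E[M]/8$. ∎

## C Proof of Theorem 2

**The offline schedule.** We use the locally greedy rule of [8]. Process the vehicles in turn, and give each a most valuable route among the sampled requests not yet used. Each step is a longest-path computation in an acyclic graph.

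Let $P$ be the result and $v(P)$ its value. Take the route of $c$ in an optimal schedule for $S$, and delete all requests used anywhere in $P$. What remains was available to $c$, so it is worth no more than the route $c$ received. Summing over $c$ gives $\mathsf{OPT}(S)-v(P)\le v(P)$. Thus $\alpha=2$.

**Removing the horizon.** Divide time into consecutive periods of $2\mu$ steps, and assign each request to the period containing its pick-up time. Toss a fair coin to keep either the even or the odd periods, and reject all other requests. Run a separate copy of SampleFit for each kept period.

Trips in different kept periods start more than $2\mu$ steps apart. A vehicle can finish the earlier one and then reach the later one, so the union of the outputs is feasible.

Consider the period $[\tau,\tau+2\mu-1]$. Its trips finish by time $\tau+3\mu-1$. For this copy, modify the fleet as follows.

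- Remove each vehicle whose shift admits no possible trip starting in the period.
- Replace each start point earlier than $\tau-\mu$ by $(\tau-\mu,1)$.
- Replace each end point later than $\tau+4\mu-1$ by $(\tau+4\mu-1,1)$.

These changes do not affect which trips of the period fit in which shifts. All endpoints now lie within $5\mu$ consecutive steps, so Theorem 1 applies with $n=5\mu N$.

The optima of the individual periods sum to at least $\mathsf{OPT}(\mathcal R)$, and each period is kept with probability $1/2$. The ratio is therefore $O(\log(N\mu))$. ∎

## D Proof of Theorem 3

### Part 1

**The instance.** A block of level $0$ is a single *cell*. A block of level $h\ge1$ consists of two *lanes*, each containing two blocks of level $h-1$. Take one block of level $L$, which has $4^L$ cells. Two distinct cells are *compatible* if they lie in the same lane of the smallest block containing both.

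For every $h\in[L]$ and every cell $z$ there is a rider $(h,z)$. Independently with probability $4^{-h}$, this rider requests a trip of value $2^h$ at $z$. Otherwise the request is empty. Riders arrive in a fixed order of nondecreasing $h$.

We place the cells on a line so that a set of trips is feasible exactly when their cells are distinct and pairwise compatible. Describe a cell by its lane $\lambda_h\in\{0,1\}$ and its position $\xi_h\in\{0,1\}$ within that lane at each level $h$. Put
$$p(z)=\sum_{h=1}^L4^{h-1}(2\lambda_h+\xi_h),\qquad q(z)=\sum_{h=1}^L4^{h-1}\big(2(1-\lambda_h)+\xi_h\big).$$
For distinct cells, the differences $\Delta p$ and $\Delta q$ are nonzero. They have the same sign exactly when the cells are compatible.

The locations are the integers from $-8^L$ to $8^L$. The vehicle's shift runs from $(1,0)$ to $(2\cdot8^L+1,0)$. The trip of rider $(h,z)$ starts at time $1+2^L(p(z)+q(z))$ and location $2^L(p(z)-q(z))$, and goes $2^h$ units to the right.

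If $\Delta p$ and $\Delta q$ have opposite signs, the distance between the two pick-ups exceeds their time difference, so the trips conflict. If both are positive, the time difference exceeds the distance by at least $2\cdot2^L$. This leaves time to complete the earlier trip first. Two trips at the same cell conflict. The ends of the shift correspond to $p=q=0$ and $p=q=4^L$, so every trip fits in it.

**The offline optimum.** We choose cells from the top down, starting by visiting the block of level $L$. We maintain the invariant that a block contains at most one chosen cell when it is visited.

Call a visited block of level $h\ge1$ *free* if it contains no chosen cell. If it is free and some rider $(h,z)$ in it makes a request, accept one such request and choose its cell. Then, whether or not the block was free, visit the two sub-blocks of one lane. Use the lane containing the chosen cell if there is one.

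The chosen cells are distinct and pairwise compatible. There are $2^{L-h}$ visited blocks of level $h$, and at least half of them are free. Which ones are free depends only on riders of higher levels. Each free block contains a level-$h$ request with probability $1-(1-4^{-h})^{4^h}\ge1/2$. Hence
$$\mathbb E[\mathsf{OPT}]\ge\sum_{h=1}^L\frac{2^{L-h}}2\cdot\frac12\cdot2^h=\frac{L\,2^L}4 .$$

**Online algorithms.** Call a block *occupied* if it contains the cell of an accepted trip. Let $\phi(B)$ be the fraction of cells of a block $B$ that are unused and compatible with all used cells in $B$. Define
$$\Phi_h=2^h\cdot\#\{\text{occupied blocks of level }h\},\qquad \Psi_h=2^h\sum_{B\text{ occupied, of level }h}\phi(B).$$
Superscripts $-$ and $+$ denote the values just before and just after the riders of level $h$ arrive. For $h=0$, all four values are zero.

The used cells of an occupied block $B$ lie in a single lane. If $B_1$ and $B_2$ are the sub-blocks of that lane, then $\phi(B)=(\phi(B_1)+\phi(B_2))/4$. An unoccupied sub-block has $\phi=1$.

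Just before level $h$, let $y$ be the number of occupied level-$h$ blocks with exactly one occupied sub-block. Then
$$\Phi_h^-=\Phi_{h-1}^++2^{h-1}y,\qquad 2\Psi_h^-=\Psi_{h-1}^++2^{h-1}y .$$
Accepting trips never increases $\phi$, so $\Psi_h^+\le\Psi_h^-+\Phi_h^+-\Phi_h^-$ for every $h$. Combining these relations gives
$$2\Psi_h^-\le\Psi_{h-1}^-+\Phi_h^--\Phi_{h-1}^- .$$
The sequence $\Phi_1^-,\Phi_1^+,\dots,\Phi_L^-,\Phi_L^+$ is nondecreasing and bounded by $2^L$. Summing over $h$ yields
$$\sum_{h=1}^L\Psi_h^-\le2^L,\qquad\sum_{h=1}^L(\Phi_h^+-\Phi_h^-)\le2^L. \tag{12}$$

Now consider the value earned at level $h$. In a block $B$ that was occupied beforehand, at most $4^h\phi(B)$ riders can be accepted, and each requests with probability $4^{-h}$. These blocks yield at most $\mathbb E[\Psi_h^-]$ in expectation.

In a block that becomes occupied during level $h$, the first acceptance earns $2^h$. The later level-$h$ requests in that block have conditional expected value at most $2^h$. These blocks yield at most $2\,\mathbb E[\Phi_h^+-\Phi_h^-]$.

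By (12), $\mathbb E[\mathsf{ALG}]\le3\cdot2^L$. The ratio is at least $L/12$. ∎

### Part 2

For $m\ge2$, take $m^m$ lanes of $m$ cells each. For $0\le i<m^m$ and $0\le j<m$, give cell $j$ of lane $i$ the coordinates
$$p=mi+j,\qquad q=m(m^m-1-i)+j .$$
Its trip starts at time $1+p+q$ and location $p-q$, and goes one unit to the right. The locations are the integers of absolute value at most $m^{m+1}$, and the shift runs from $(1,0)$ to $(2m^{m+1}+1,0)$. As above, a set of trips is feasible exactly when it lies in one lane.

Each cell has one request. Independently, it contains the cell's trip with probability $1/m$ and is otherwise empty. The $m^{m+1}$ requests arrive in uniformly random order.

With probability at least $1-1/e$, some lane has all of its trips requested. So $\mathbb E[\mathsf{OPT}]\ge(1-1/e)m$. The first acceptance confines an online algorithm to one lane, in which at most one further trip is expected. So $\mathbb E[\mathsf{ALG}]\le2$.

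By averaging, every algorithm has ratio $\Omega(m)$ on some fixed collection of requests. Since $N=2m^{m+1}+1$, this is $\Omega(\log(N\mu)/\log\log(N\mu))$. ∎
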